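\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}{Fact}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\RF}{\mathcal{R}_{\mathrm{FTL}}}
\newcommand{\Ropt}{\mathcal{R}^{*}_{\epsilon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Instance-Optimal Algorithms for Differentially Private\\
Stochastic Online Learning with Full Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\epsilon$-differentially private online learning with $K$ actions,
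stochastic rewards and full information. The optimal regret is known to be
$\Theta(\ln(K)/\min\{\Dmin,\epsilon\})$ in the worst case over instances with
minimum gap $\Dmin$. We determine it on each individual instance and at each
horizon $T$. For independent Bernoulli rewards with gaps $\Delta_j$ and
$\epsilon\le1$, the least regret of a private algorithm that knows the instance
up to a relabeling of the actions is of order
\[
\RF(T)+\frac1\epsilon\ln\frac{K}{\sum_{j}e^{-\epsilon T\Delta_j}},
\]
where $\RF$ is the regret of non-private Follow-the-Leader. One anytime
algorithm attains this rate on all instances, and a variant brings the
coefficient of $\RF$ arbitrarily close to $1$. For a unique best action with
mean $\mu_1$ and a large enough horizon, the rate equals
$\Theta\big(\mu_1(1-\mu_1)\sum_{j\ge2}\frac{1}{j\Delta_j}+\frac{\ln K}{\epsilon}\big)$,
with the gaps in increasing order. Without the factor $\mu_1(1-\mu_1)$, this
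upper bound extends to all $\epsilon>0$ and all reward distributions on $[0,1]^K$.
\end{abstract}

\section{Introduction}

In stochastic online learning with full information, an agent repeatedly picks
one of $K$ actions and then sees the rewards of all of them. The reward vectors
are i.i.d., and performance is measured by the regret against the action with
the highest mean. When each reward vector describes a person, the sequence of
chosen actions may leak that person's data. Differential privacy limits such
leakage. We ask how much regret it costs, a question that can be posed at two
levels.

\paragraph{(I) The worst instance with a given minimum gap.}
\citet{hu2021} introduced the algorithm RNM-FTNL and bounded its regret by
\begin{equation}\label{eq:hu}
O\left(\frac{\ln K}{\Dmin}
+\frac{\ln(K)\ln\big(\Delta_{\max}/\max\{\Dmin,\epsilon,1/T\}\big)}{\epsilon}\right),
\end{equation}
where $\Dmin$ and $\Delta_{\max}$ are the smallest and largest suboptimality
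gaps. They also proved a lower bound of order
\begin{equation}\label{eq:cc}
\frac{\ln K}{\Dmin}+\frac{\ln K}{\epsilon}.
\end{equation}
\citet{cesari2026} recently attained \eqref{eq:cc} with another algorithm, which
settles the question at this level.

\paragraph{(II) Each individual instance.}
The lower bound \eqref{eq:cc} uses a long horizon and an instance in which all
suboptimal actions have mean $1/2$. It does not tell us the optimal regret when
the gaps differ, when rewards are rare, when several actions are optimal, or
when the horizon is short. Without privacy there is a complete answer:
Follow-the-Leader (FTL) is optimal on every Bernoulli instance and at every
horizon, among algorithms that do not know the labels of the actions
\citep{kotlowski2018}. This paper gives a private counterpart of that statement.

\subsection{Preview of Results}

Let $0=\Delta_1\le\Delta_2\le\dots\le\Delta_K$ be the gaps, and define
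\begin{equation}\label{eq:psi}
\Psi_\epsilon(T):=\frac1\epsilon\ln\frac{K}{\sum_{j=1}^K e^{-\epsilon T\Delta_j}}
\ \in\ \left[0,\frac{\ln K}{\epsilon}\right].
\end{equation}
Let $\Ropt(T)$ be the least regret of an $\epsilon$-differentially private
algorithm that is told $T$ and all the mean rewards, but not which action has
which mean. Our main result is that, for every instance with independent
Bernoulli rewards, every $T$ and every $\epsilon\le1$,
\begin{equation}\label{eq:main}
\Ropt(T)=\Theta\big(\RF(T)+\Psi_\epsilon(T)\big).
\end{equation}
Here and throughout, the hidden constants are universal. The upper bound is
attained by RNM-FTNL, which knows neither the means nor the horizon. Thus any
label-independent regret bound that any private algorithm satisfies on these
instances also holds for RNM-FTNL, up to a constant factor.

Our second result sharpens the constant. For each $\kappa\in(0,1/4]$, a new
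algorithm, Window-FTNL, has regret at most
\[
(1+10\kappa)\,\RF(T)+O\big(\kappa^{-2}\ln^2(1/\kappa)\big)\,\Psi_\epsilon(T).
\]
Since $\Ropt\ge\RF$, this identifies the optimal private regret up to a factor
$1+o(1)$ whenever $\Psi_\epsilon=o(\RF)$.

Finally, we evaluate \eqref{eq:main} in closed form. If the best action is
unique and $T\ge\ln(K)/(\Dmin\min\{\Dmin,\epsilon\})$, then
\begin{equation}\label{eq:closed}
\Ropt(T)=\Theta\Bigg(\mu_1(1-\mu_1)\sum_{j=2}^K\frac{1}{j\Delta_j}
+\frac{\ln K}{\epsilon}\Bigg).
\end{equation}
This is never of larger order than \eqref{eq:cc}. Unequal gaps can make it
smaller by a factor of order $\ln K$, and small means by an unbounded factor.

The main tool is a comparison between the noisy leader and the true leader, one
action at a time (Lemma~\ref{lem:compare}). It does not require an estimate of
how often FTL errs. For this reason it remains sharp where union bounds over
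the actions are loose.

\section{Problem Setting}

\subsection{Full Information Setting}

There are $K\ge2$ actions. In round $t$ the agent chooses $J_t\in[K]$ and then
observes $X(t)\in[0,1]^K$. The vectors $X(1),X(2),\dots$ are i.i.d.\ with mean
$\mu$. For the analysis we order the actions so that $\mu_1\ge\dots\ge\mu_K$,
and we put $\Delta_j:=\mu_1-\mu_j$. The regret is
$\R(T):=\sum_{t=1}^T\E[\Delta_{J_t}]$.

In a \emph{Bernoulli instance}, the coordinates of $X(t)$ are independent
Bernoulli variables with means in $(0,1)$. Ties among the means are allowed
unless we say otherwise. We write $\sigma^2:=\mu_1(1-\mu_1)$. When the best
action is unique, we also write
\[
\Dmin:=\Delta_2,\qquad
H:=\sum_{j=2}^K\frac1{j\Delta_j}\le\frac{\ln K}{\Dmin}.
\]
FTL plays an action with the largest total reward so far and breaks ties
uniformly at random. Its regret is denoted by $\RF(T)$.

\subsection{Differential Privacy and Instance Optimality}

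\begin{definition}[Differential privacy]
An online algorithm is $\epsilon$-DP if, for every $T$, replacing one vector of
a fixed reward sequence changes the probability of each set of action sequences
$(J_1,\dots,J_T)$ by a factor of at most $e^\epsilon$.
\end{definition}

An algorithm that always plays action $1$ has zero regret on our instance, so a
meaningful benchmark must hide the labels.

\begin{definition}[Optimal private regret of an instance]
For a Bernoulli instance $\mu$, let $\Ropt(T)$ be the infimum, over all
$\epsilon$-DP algorithms, of the largest regret on the $K!$ instances obtained
by permuting the coordinates of $\mu$. The algorithm may depend on $\mu$ and $T$.
\end{definition}

\section{Background and Related Work}

\paragraph{Non-private learning.}
In terms of $K$ and $\Dmin$, the optimal rate is $\ln(K)/\Dmin$; see
\citet{mourtada2019}. The optimality of the empirical leader among
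permutation-invariant selection rules goes back to \citet{bahadur1950}, and
\citet{kotlowski2018} developed it for online learning. We restate and prove
the version we need as Lemma~\ref{lem:ftl}.

\paragraph{Private learning.}
\citet{hu2021} treat both bandit and full information feedback. For Bernoulli
bandits, \citet{azize2025} have since given asymptotic instance-dependent bounds
that match up to a factor arbitrarily close to $1$. Under full information,
\citet{asi2023} and \citet{hu2021} obtained the worst-case bound
$O(\sqrt{T\ln K}+\ln(K)\ln(T)/\epsilon)$. \citet{hu2024} posed the gap between
\eqref{eq:hu} and \eqref{eq:cc} as an open problem. \citet{wu2026} reduced the
privacy term to $\ln^2(K)/\epsilon$, and to $\ln(K)/\epsilon$ for deterministic
rewards.

The closest work is that of \citet{cesari2026}. They prove the bound
$1000(\ln(K)/\Dmin+\ln(K)/\epsilon)$ for all distributions on $[0,1]^K$ by
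running the exponential mechanism on a random prefix of each epoch. Like
\citet{hu2021}, they group the small gaps into dyadic brackets. If one keeps the
bracket sizes instead of bounding them by $K$, their proof gives a bound of
order $H+\ln(K)/\epsilon$ for their algorithm. Neither paper compares a private
algorithm with FTL itself or proves a lower bound on every instance.

We borrow three further ideas. Controlling the privacy term by a softmax
potential is the key step of \citet{cesari2026}; our potential is evaluated at
the true gaps rather than at the observed rewards. \citet{wu2026} observed that
the $j$th best Bernoulli action is selected with probability at most $1/j$.
Lastly, Step~1 in the proof of Theorem~\ref{thm:lower} is a form of the group
privacy bound for i.i.d.\ samples of \citet{karwa2018}.

\section{Optimal Private Algorithms for Every Instance and Horizon}\label{sec:main}

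Algorithm~\ref{alg} is a template. At each update time it applies Report Noisy
Max \citep{dwork2014} to a window of past rounds, and it plays the winner until
the next update. We write $\mathrm{Lap}(b)$ for the distribution with density
$e^{-|z|/b}/(2b)$.

\begin{algorithm}[H]
\caption{Follow-the-Noisy-Leader with a window schedule}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} update times $\mathcal U$, windows
$W_\tau\subseteq[\tau]$ for $\tau\in\mathcal U$, parameter $\beta>0$
\STATE \textbf{Initialization:} draw $J$ uniformly from $[K]$
\FOR{$t=1,2,\dots$}
\STATE Play $J$ and observe $X(t)$
\IF{$t\in\mathcal U$}
\STATE Draw fresh independent $Z_1,\dots,Z_K\sim\mathrm{Lap}(2/\beta)$ and set
$J\leftarrow\arg\max_j\big(\sum_{s\in W_t}X_j(s)+Z_j\big)$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{RNM-FTNL.}
The update times are $\tau=2^s-1$ for $s\ge1$, with
$W_\tau=\{2^{s-1},\dots,\tau\}$ and $\beta=\epsilon$. This is the algorithm of
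\citet{hu2021} with two small changes. The first action is uniformly random.
Also, as in \citet{wu2026}, the noise scale is $2/\epsilon$ rather than
$1/\epsilon$, because replacing a reward vector can move two totals in opposite
directions.

\paragraph{Window-FTNL.}
Given $\kappa\in(0,1/4]$, the update times are the distinct values
$\tau=\lceil(1+\kappa)^i\rceil$ for $i\ge0$, with
\[
W_\tau=\{\lfloor\kappa\tau\rfloor+1,\dots,\tau\},\qquad
\beta=\frac\epsilon L,\qquad
L:=\left\lceil\frac{\ln(2/\kappa)}{\ln(1+\kappa)}\right\rceil .
\]
Each decision uses all but an $O(\kappa)$ fraction of the past, yet each reward
vector enters only a bounded number of updates.

\begin{theorem}\label{thm:dp}
RNM-FTNL and Window-FTNL are $\epsilon$-DP.
\end{theorem}
\begin{proof}
Consider one update and fix $Z_i$ for $i\ne j$. Action $j$ wins when $Z_j$
exceeds a threshold, and replacing one reward vector moves this threshold by at
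most $2$. So each update is $\beta$-DP. Given the rewards, the updates are
independent. It therefore suffices to show that each round $t$ lies in at most
$\epsilon/\beta$ windows. The windows of RNM-FTNL are disjoint. For Window-FTNL,
$t\in W_\tau$ means $\kappa\tau<t\le\tau$. With $\tau=\lceil(1+\kappa)^i\rceil$
this forces $t/2\le(1+\kappa)^i<t/\kappa$, which holds for at most $L$ integers $i$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\epsilon\in(0,1]$. On every Bernoulli instance and for every $T\ge1$:
\begin{enumerate}
\item[(a)] RNM-FTNL has regret at most $8\,\RF(T)+O(\Psi_\epsilon(T))$;
\item[(b)] Window-FTNL has regret at most
$(1+10\kappa)\,\RF(T)+O\big(\kappa^{-2}\ln^2(1/\kappa)\,\Psi_\epsilon(T)\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Fix a window of $n$ rounds and a suboptimal action $j$. Suppose that its total
is below the leader's and not far above its own mean. Raising the total by a
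suitable amount multiplies its chance of winning the noisy comparison by at
least $1/\kappa$, unless it overtakes the leader. The binomial probability of
the total falls by a factor of at most $e^\kappa$. So these wins can be charged,
at a cost $1+O(\kappa)$, to outcomes in which $j$ is the true leader.

The other wins, and all wins of actions whose gap is large relative to their
variance, have probability $O(e^{-cn\Delta_j}/k)$. Here $c$ is proportional to
$\beta$, and $k$ counts the actions with gap at most $\Delta_j/2$. After summing
over $j$, we are left with the mean gap under the weights $e^{-cn\Delta_j}$,
whose integral over $n$ is $\Psi_c(T)$. Appendix~\ref{app:upper} has the full proof.
\end{proof}

Both terms are necessary on every instance.

\begin{theorem}\label{thm:lower}
Let $\epsilon\in(0,1]$. On every Bernoulli instance and for every $T\ge1$,
\[
\Ropt(T)\ge\max\left\{\RF(T),\ \tfrac14\Psi_\epsilon(T)\right\}.
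\]
\end{theorem}

\begin{proof}[Proof sketch]
The first term is the optimality of FTL. For the second, we may assume that the
algorithm ignores the labels. By privacy, swapping the means of actions $i$ and
$j$ changes the probability of each decision in round $n+1$ by a factor of at
most $e^{4\epsilon n|\Delta_i-\Delta_j|}$. Hence the algorithm cannot favor good
actions more than the weights $e^{-4\epsilon n\Delta_j}$ do.
Appendix~\ref{app:lower} has the full proof.
\end{proof}

Both algorithms have the same regret on all relabelings of an instance, so the
two theorems combine as follows.

\begin{corollary}[Instance optimality]\label{cor:opt}
For $\epsilon\le1$, every Bernoulli instance and every $T$, the identity
\eqref{eq:main} holds and RNM-FTNL has regret $O(\Ropt(T))$. Along any sequence
of such problems with $\Psi_\epsilon(T)/\RF(T)\to0$, we have
$\Ropt(T)/\RF(T)\to1$.
\end{corollary}

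The privacy term can be much smaller than $\ln(K)/\epsilon$. For example, if a
fraction $\alpha$ of the actions have gap at most $1/(\epsilon T)$, then
$\Psi_\epsilon(T)\le(1+\ln(1/\alpha))/\epsilon$ for every $K$.

\section{Matching Upper and Lower Bounds in Closed Form}\label{sec:closed}

We start with an upper bound that needs neither Bernoulli rewards nor
independence across actions.

\begin{theorem}\label{thm:general}
For every $\epsilon>0$, every $T\ge1$ and every distribution on $[0,1]^K$ with a
unique best action, RNM-FTNL has regret at most $900\,(H+\Psi_\epsilon(T))$.
\end{theorem}

In particular, RNM-FTNL itself has regret $O(\ln(K)/\min\{\Dmin,\epsilon\})$.
This bound was claimed in the first version of \citet{hu2021} and later
withdrawn. It also holds without our two changes to the algorithm: replace
$\epsilon$ by $2\epsilon$, and note that the first round costs at most $1$.

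\begin{theorem}\label{thm:closed}
Let $\epsilon\in(0,1]$, and consider a Bernoulli instance with a unique best
action. For every $T$, RNM-FTNL has regret $O(\sigma^2H+\ln(K)/\epsilon)$. For
every $T\ge T_0:=\ln(K)/(\Dmin\min\{\Dmin,\epsilon\})$, we have
$\Ropt(T)=\Omega(\sigma^2H+\ln(K)/\epsilon)$.
\end{theorem}

\begin{proof}[Proof sketch]
About $\sigma^2\ln(j)/\Delta_j^2$ rounds suffice to rule out the $j$th best
action. Writing $\ln j$ as a harmonic sum turns the resulting regret into
$\sigma^2H$. Conversely, a change of measure shows that before a constant
fraction of this time, FTL misses the best $j^{1/8}$ actions with constant
probability. We add up these contributions along $j=2,2^8,2^{64},\dots$ using
the Cauchy--Schwarz inequality. Theorems~\ref{thm:general} and~\ref{thm:closed}
are proved in Appendix~\ref{app:closed}.
\end{proof}

\begin{corollary}\label{cor:examples}
In the setting of Theorem~\ref{thm:closed}, let $T\ge T_0$.
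\begin{enumerate}
\item[(a)] If $\mu_1\in[1/4,3/4]$, then
$\Ropt(T)=\Theta\big(\sum_{j=2}^K\frac{1}{j\min\{\Delta_j,\epsilon\}}\big)$.
\item[(b)] If in addition $\Delta_j=2^{j-2}\Dmin$ for $j\ge2$, then
$\Ropt(T)=\Theta(1/\Dmin+\ln(K)/\epsilon)$.
\item[(c)] If $\mu_2\le\mu_1/2$, then $\Ropt(T)=\Theta(\ln(K)/\epsilon)$, however
small $\Dmin$ is.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), use $\sigma^2=\Theta(1)$ and $\sum_{j=2}^K1/j=\Theta(\ln K)$. In (b),
$H=\Theta(1/\Dmin)$. In (c), $\sigma^2H\le2\ln K$.
\end{proof}

Part (b) is the doubling gap instance, on which the upper and lower bounds of
\citet{hu2021} were furthest apart. Part (c) covers rare rewards, such as clicks.

\section{Conclusion}

On each Bernoulli instance and at each horizon, the optimal private regret is,
up to universal constants, the regret of FTL plus $\Psi_\epsilon(T)$. This
characterization assumes independent actions and $\epsilon\le1$. Outside that
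model we prove only the upper bound of Theorem~\ref{thm:general}. Our constants
on the privacy term are not optimized and are larger than those of
\citet{cesari2026}. It remains open whether a private algorithm can achieve
$\RF(T)+O(\Psi_\epsilon(T))$, with coefficient exactly $1$ on the first term.

\appendix
\begin{center}\Large\textbf{APPENDIX}\end{center}

Appendix~\ref{app:facts} lists standard facts, and Appendix~\ref{app:shared}
proves lemmas that are used more than once. Appendices~\ref{app:main}
and~\ref{app:closed} contain the proofs for Sections~\ref{sec:main}
and~\ref{sec:closed}.

\section{Useful facts}\label{app:facts}

\begin{fact}[Hoeffding and Bernstein; {\citealp[Chapter 2]{boucheron2013}}]\label{f:conc}
Let $G$ be a sum of $n$ independent $[0,1]$-valued variables, each with variance
at most $V$. For $y>0$, each of $\PP\{G\ge\E G+ny\}$ and $\PP\{G\le\E G-ny\}$ is
at most $e^{-2ny^2}$, and also at most $\exp\big(-\frac{ny^2}{2(V+y/3)}\big)$.
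\end{fact}

\begin{fact}[Monotone likelihood ratio]\label{f:mlr}
For $0<m\le\nu<1$, $\mathrm{Bin}(n,\nu)$ stochastically dominates
$\mathrm{Bin}(n,m)$. This remains true when both are conditioned on exceeding
the same threshold $x<n$.
\end{fact}

\begin{fact}[Symmetry]\label{f:sym}
Let $Y_0,\dots,Y_k$ be independent with continuous distribution functions
$F_0,\dots,F_k$, and let each $Y_i$ stochastically dominate $Y_0$. Then $Y_0$ is
the largest with probability at most $\E[F_0(Y_0)^k]=1/(k+1)$.
\end{fact}

\begin{fact}[Chebyshev's association inequality]\label{f:cheb}
If $w$ is a probability vector and $(x_j)$, $(y_j)$ are nondecreasing, then
$\sum_jw_jx_jy_j\ge(\sum_jw_jx_j)(\sum_jw_jy_j)$.
\end{fact}

We also use that $z\mapsto z(1-z)$ is concave and $1$-Lipschitz on $[0,1]$.

\section{Shared lemmas}\label{app:shared}

\paragraph{Notation.}
For a window of $n$ rounds, let $G_j$ be the total reward of action $j$. Let
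$p_j$ be the probability that $j$ maximizes $G_i+Z_i$, where the $Z_i$ are
independent $\mathrm{Lap}(2/\beta)$ variables. Let $q_j$ be the probability that
FTL picks $j$ after $n$ rounds. Put
\[
r(n):=\sum_j\Delta_jp_j,\qquad f(n):=\sum_j\Delta_jq_j,\qquad\text{so that}\qquad
\RF(T)=\sum_{n=0}^{T-1}f(n).
\]
For $u,y\ge0$, define
\[
S(u):=\sum_je^{-u\Delta_j},\qquad
g(u):=\frac{\sum_j\Delta_je^{-u\Delta_j}}{S(u)},\qquad
N(y):=|\{i:\Delta_i\le y\}|.
\]

\begin{lemma}[Optimality of FTL; see \citealp{kotlowski2018}]\label{lem:ftl}
Relabel a Bernoulli instance uniformly at random. Every rule that picks an
action from $n$ reward vectors has expected gap at least $f(n)$. Consequently
$f$ is nonincreasing, and $\Ropt(T)\ge\RF(T)$.
\end{lemma}
\begin{proof}
A relabeling $\pi$ has likelihood
$\prod_i\mu_{\pi(i)}^{G_i}(1-\mu_{\pi(i)})^{n-G_i}$. Suppose $G_i\ge G_j$, and
pair each $\pi$ with the relabeling that exchanges $\pi(i)$ and $\pi(j)$. Within
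a pair, the one that gives $i$ the larger mean is at least as likely. So the
posterior mean of $i$ is at least that of $j$, and FTL is a Bayes rule. Its
expected gap is $f(n)$ under every relabeling. Comparing it with the rule that
discards one sample gives $f(n+1)\le f(n)$. The last claim holds because a
maximum over relabelings is at least the average.
\end{proof}

\begin{lemma}\label{lem:gibbs}
The function $g$ is nonincreasing, and $\int_0^Tg(ct)\,dt=\Psi_c(T)$ for $c>0$.
For $0<c\le c'$ we have $\Psi_c(T)\le(c'/c)\Psi_{c'}(T)$. For all $u\ge0$,
\begin{equation}\label{eq:markov}
\frac{\sum_j\Delta_je^{-u\Delta_j}}{N(2g(u))}\le2g(u).
\end{equation}
\end{lemma}
\begin{proof}
The function $\ln S$ is convex and nonincreasing, with derivative $-g$ and
$S(0)=K$. This gives the first three claims. By Markov's inequality, the actions
with gap at most $2g(u)$ carry at least half of the total weight $S(u)$. Each
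has weight at most $1$, so $N(2g(u))\ge S(u)/2$.
\end{proof}

\begin{lemma}\label{lem:slope}
Fix $j$ and the totals $(G_i)_{i\ne j}$. Let $M:=\max_{i\ne j}G_i$,
$\gamma:=\beta/4$, and
\[
\varphi(x):=\PP\Big\{x+Z_j>\max_{i\ne j}(G_i+Z_i)\Big\},
\]
where the probability is over the noise. Then $\varphi$ is nondecreasing,
$\varphi(y)\le1/(1+|\{i\ne j:G_i\ge y\}|)$, and
\[
\varphi(x)\le e^{-\gamma(y-x)}\varphi(y)\qquad\text{whenever }x\le y\le M.
\]
\end{lemma}
\begin{proof}
Monotonicity is clear, and the second claim follows from Fact~\ref{f:sym}. For
the third, rescale so that the noise is $\mathrm{Lap}(1)$. We must then show
that $\varphi'(x)\ge\varphi(x)/2$ for $x\le M$.

Let $\ell(z)=e^{-|z|}/2$ and $s(z)=\int_z^\infty\ell$. Choose $I\ne j$ with
$G_I=M$. Put $w=M-x\ge0$, $Y=w+Z_I$, and $U=\max_{i\ne j,I}(G_i+Z_i)-x$, with
$U=-\infty$ if $K=2$. Then
\[
\varphi(x)=\E\, s(\max\{U,Y\}),\qquad\varphi'(x)=\E\,\ell(\max\{U,Y\}).
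\]
Condition on $U$, which is independent of $Y$. If $U\ge0$, the two integrands
are equal, because $s=\ell$ on $[0,\infty)$. If $U<0$, then
$\ell(\max\{U,Y\})\ge\ell(Y)$ and $s(\max\{U,Y\})\le s(Y)$. The quantities
$\E\,\ell(Y)$ and $\E\,s(Y)$ are the density and the upper tail of $Z_j-Z_I$ at
$w$. Hence
\[
\E\,\ell(Y)=\tfrac14(1+w)e^{-w}\ge\tfrac18(2+w)e^{-w}=\tfrac12\E\,s(Y).\qedhere
\]
\end{proof}

Let $n_t$ be the size of the window behind the action played in round $t$, with
$n_1=0$. The regret of Algorithm~\ref{alg} is
\begin{equation}\label{eq:decomp}
\R(T)=f(0)+\sum_{t=2}^Tr(n_t).
\end{equation}

\begin{lemma}\label{lem:clock}
Let $\rho=4$ for RNM-FTNL and $\rho=(1+\kappa)/(1-\kappa)$ for Window-FTNL.
Every nonincreasing $\psi:[0,\infty)\to[0,\infty)$ satisfies
$\sum_{t=2}^T\psi(n_t)\le\rho\int_0^T\psi$. On a Bernoulli instance we also have
$\sum_{t=1}^Tf(n_t)\le\rho\,\RF(T)$.
\end{lemma}
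\begin{proof}
We first check that $n_t\ge(t-1)/\rho$. For RNM-FTNL, $n_t=2^{s-1}$ when
$2^s\le t<2^{s+1}$ and $s\ge1$. For Window-FTNL and $t\ge2$, the last update
time $\tau\le t-1$ is at least $(t-1)/(1+\kappa)$, and
$|W_\tau|\ge(1-\kappa)\tau$.

It follows that
$\sum_{t=2}^T\psi(n_t)\le\int_0^T\psi(s/\rho)\,ds\le\rho\int_0^T\psi$.
For $s\in[t-1,t)$ we have $s/\rho<n_t+1$, so $\lfloor s/\rho\rfloor\le n_t$. As
$f$ is nonincreasing,
$\sum_{t=1}^Tf(n_t)\le\int_0^Tf(\lfloor s/\rho\rfloor)\,ds\le\rho\,\RF(T)$.
\end{proof}

\section{Proofs for instance optimality}\label{app:main}

\subsection{Proofs for Theorem~\ref{thm:upper}}\label{app:upper}

\begin{lemma}[Comparison with the true leader]\label{lem:compare}
Consider a Bernoulli instance and $n\ge1$. Let $\beta\in(0,1]$,
$\kappa\in(0,1/4]$ and $\lambda:=\kappa\beta/(8\ln(1/\kappa))$. Every action $j$
with $\Delta_j>0$ satisfies
\[
p_j\le(1+4\kappa)\,q_j+\frac{5\,e^{-\lambda n\Delta_j/150}}{N(\Delta_j/2)}.
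\]
If $\Delta_j>\sigma^2$, the term containing $q_j$ can be dropped.
\end{lemma}

\begin{proof}
Abbreviate
\[
m=\mu_j,\quad d=\Delta_j/2,\quad\nu=m+d,\quad v=m(1-m),\quad k=N(d),\quad
a=\lambda nd/75.
\]
Call the $k\ge1$ actions with mean at least $\nu$ \emph{good}. With
$\gamma=\beta/4$, we have $\lambda\le\gamma/11\le1/44$.

Let $\varphi$ and $M$ be as in Lemma~\ref{lem:slope}. They are functions of
$(G_i)_{i\ne j}$ and hence independent of $G_j$. Put
$\bar\varphi(x):=\E\,\varphi(x)$. Let $B_z\sim\mathrm{Bin}(n,z)$, with mass
function $b_z$. Then
\begin{equation}\label{eq:oneoverk}
p_j=\E\,\bar\varphi(B_m)\le\E\,\bar\varphi(B_\nu)\le1/k.
\end{equation}
Indeed, $\E\,\bar\varphi(B_\nu)$ is the probability that $j$ wins when its mean
is raised to $\nu$. To win it must beat all good actions, so Facts~\ref{f:mlr}
and~\ref{f:sym} apply. If $a\le1$, then \eqref{eq:oneoverk} gives
$p_j\le5e^{-a}/k$. From now on assume $a>1$.

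\medskip\noindent\textbf{Case 1: $d>\lambda v/4$.}
Let $x_1=n(m+d/3)$ and $x_2=n(m+2d/3)$. The Bernoulli variances at $m$ and $\nu$
are at most $v+d$, and $v+10d/9\le4.1\,d/\lambda$. Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\max\big\{\PP\{B_m>x_1\},\PP\{B_\nu<x_2\}\big\}
\le\exp\left(-\frac{nd^2}{18(v+10d/9)}\right)\le e^{-a}\le\frac12.
\end{equation}
Since $\bar\varphi$ is nondecreasing, \eqref{eq:oneoverk} and \eqref{eq:bern}
imply $\bar\varphi(x_2)\le2/k$. The totals of the good actions are independent
and dominate $B_\nu$, so $\PP\{M<x_2\}\le e^{-ak}\le e^{-a}/k$. By
Lemma~\ref{lem:slope},
\[
\bar\varphi(x_1)\le e^{-\gamma nd/3}\bar\varphi(x_2)+\PP\{M<x_2\}\le3e^{-a}/k.
\]
By Fact~\ref{f:mlr}, \eqref{eq:oneoverk} and \eqref{eq:bern},
\[
\E[\bar\varphi(B_m)\mid B_m>x_1]\le\E[\bar\varphi(B_\nu)\mid B_\nu>x_1]\le2/k.
\]
Therefore $p_j\le\bar\varphi(x_1)+\PP\{B_m>x_1\}\cdot2/k\le5e^{-a}/k$.

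If $\Delta_j>\sigma^2$, then $v\le\sigma^2+\Delta_j<4d$, so we are in this case.
This proves the last claim of the lemma.

\medskip\noindent\textbf{Case 2: $d\le\lambda v/4$.}
We split $p_j=\sum_xb_m(x)\bar\varphi(x)$ at $x_0=n(m+\lambda v/2)$. For an
integer $x\in(x_0,n]$,
\[
\ln\frac{b_\nu(x)}{b_m(x)}=\int_m^\nu\frac{x-nz}{z(1-z)}\,dz
\ge\frac{d\cdot n\lambda v/4}{v+d}\ge\frac{\lambda nd}{5}\ge a.
\]
Together with \eqref{eq:oneoverk}, this gives
\begin{equation}\label{eq:high}
\sum_{x>x_0}b_m(x)\bar\varphi(x)\le e^{-a}/k.
\end{equation}

We shift the remaining terms by $h:=\lceil\ln(1/\kappa)/\gamma\rceil$. This
integer satisfies $e^{-\gamma h}\le\kappa$ and
$h\le2\ln(1/\kappa)/\gamma=\kappa/\lambda$. Since $a>1$, we get
$h\le nd\le n\lambda v/4$. So, with $w:=3\lambda v/4$, we have
$x_0+h\le n(m+w)<n$. For every integer $y$ with $1\le y\le n(m+w)$,
\[
\frac{b_m(y)}{b_m(y-1)}=\frac{(n-y+1)\,m}{y\,(1-m)}
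\ge\frac{1-w/(1-m)}{1+w/m}\ge1-\frac wv=1-\frac{3\lambda}4\ge e^{-\lambda}.
\]
Hence $b_m(x)\le e^{\kappa}b_m(x+h)$ for all integers $0\le x\le x_0$. In
addition, Lemma~\ref{lem:slope} gives
\[
\varphi(x)\le\kappa\,\varphi(x+h)+\mathbf 1\{x+h>M\}.
\]
Multiply these two inequalities, sum over $x\le x_0$, and take expectations:
\begin{equation}\label{eq:low}
\sum_{x\le x_0}b_m(x)\bar\varphi(x)
\le e^\kappa\big(\kappa\,p_j+\PP\{G_j>M\}\big)\le e^\kappa(\kappa\,p_j+q_j).
\end{equation}
Adding \eqref{eq:high} and \eqref{eq:low} yields
$(e^{-\kappa}-\kappa)\,p_j\le q_j+e^{-a}/k$. Finally,
$e^{-\kappa}-\kappa\ge1-2\kappa\ge1/(1+4\kappa)\ge1/2$ for $\kappa\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $u=\lambda n/150$. The actions with $\Delta_j\le4g(u)$ contribute at most
$4g(u)$ to $r(n)$. Every other action has $N(\Delta_j/2)\ge N(2g(u))$. So
Lemma~\ref{lem:compare} and \eqref{eq:markov} give
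\begin{equation}\label{eq:round}
r(n)\le(1+4\kappa)f(n)+14\,g(\lambda n/150).
\end{equation}
Insert this into \eqref{eq:decomp} and apply Lemmas~\ref{lem:clock}
and~\ref{lem:gibbs}:
\[
\R(T)\le(1+4\kappa)\rho\,\RF(T)+2100\,\rho\,\frac\epsilon\lambda\,\Psi_\epsilon(T).
\]
For (a), use $\kappa=1/4$ in Lemma~\ref{lem:compare}. Then $(1+4\kappa)\rho=8$
and $\epsilon/\lambda=32\ln4$. For (b), use the algorithm's own $\kappa$. Then
$\rho\le1+8\kappa/3$, so $(1+4\kappa)\rho\le1+10\kappa$. Moreover,
$\epsilon/\lambda=8L\ln(1/\kappa)/\kappa=O(\kappa^{-2}\ln^2(1/\kappa))$.
\end{proof}

\subsection{Proofs for Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
By Lemma~\ref{lem:ftl}, only the second term needs proof. Given an $\epsilon$-DP
algorithm, run it on a uniformly random relabeling of the actions. The resulting
algorithm is $\epsilon$-DP, and its decisions are equivariant under permutations
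of the actions. Its regret on $\mu$ is the average regret of the original
algorithm over all relabelings. So it suffices to consider equivariant
algorithms. In this proof, $p_j$ denotes the probability that such an algorithm
plays $j$ in round $n+1$ on the instance $\mu$.

\medskip\noindent\textbf{Step 1: Changing the means.}
Fix $i$, and let $F(\nu)$ be the probability that $J_{n+1}=i$ on the Bernoulli
instance with mean vector $\nu$. Fix a coordinate $l$. Let $F_{t,x}$ be the same
probability conditioned on $X_l(t)=x$. All $nK$ rewards are independent, so
\[
\frac{\partial F}{\partial\nu_l}=\sum_{t=1}^n(F_{t,1}-F_{t,0}).
\]
By privacy and independence, $F_{t,1}$ and $F_{t,0}$ are within a factor
$e^\epsilon$ of each other. Also, $F$ is a convex combination of the two.
Hence $|F_{t,1}-F_{t,0}|\le(e^\epsilon-1)F\le2\epsilon F$. Integrating along a
line segment gives
\begin{equation}\label{eq:group}
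F(\nu)\le e^{2\epsilon n\|\nu-\nu'\|_1}F(\nu')
\qquad\text{for all }\nu,\nu'\in(0,1)^K.
\end{equation}

\noindent\textbf{Step 2: Swapping two actions.}
Let $i<j$, and let $\mu'$ be $\mu$ with coordinates $i$ and $j$ exchanged. Then
$F(\mu)=p_i$, and $F(\mu')=p_j$ by equivariance. Since
$\|\mu-\mu'\|_1=2(\Delta_j-\Delta_i)$, inequality \eqref{eq:group} shows that
$p_je^{4\epsilon n\Delta_j}$ is nondecreasing in $j$. Apply Fact~\ref{f:cheb}
with $w_j=e^{-4\epsilon n\Delta_j}/S(4\epsilon n)$, $x_j=p_j/w_j$ and
$y_j=\Delta_j$. This gives $\sum_jp_j\Delta_j\ge g(4\epsilon n)$.

\medskip\noindent\textbf{Step 3: Summing over rounds.}
By Lemma~\ref{lem:gibbs}, the regret is at least
\[
\sum_{n=0}^{T-1}g(4\epsilon n)\ge\int_0^Tg(4\epsilon t)\,dt
=\Psi_{4\epsilon}(T)\ge\tfrac14\Psi_\epsilon(T).\qedhere
\]
\end{proof}

\section{Proofs for the closed forms}\label{app:closed}

Throughout this appendix the best action is unique.

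\begin{lemma}\label{lem:envelope}
The function
$D(t):=\inf_{y\ge0}\big\{y+\sum_{j:\Delta_j>y}\Delta_je^{-t\Delta_j^2}\big\}$ is
nonincreasing, and $\int_0^\infty D(t)\,dt\le9H$.
\end{lemma}
\begin{proof}
An infimum of nonincreasing functions is nonincreasing. For $j\ge2$, let
$t_j=2\ln(j)/\Delta_j^2$. Let $y(t)=\max\{\Delta_j:j\ge2,\ t_j\ge t\}$, where an
empty maximum is $0$. If $\Delta_j>y(t)$, then $t>t_j$. Therefore
\[
\int_0^\infty D\le\int_0^\infty y(t)\,dt
+\sum_{j\ge2}\int_{t_j}^\infty\Delta_je^{-t\Delta_j^2}\,dt
=\int_0^\infty\max_{j:\Delta_j>z}t_j\,dz+\sum_{j\ge2}\frac1{j^2\Delta_j}.
\]
The last sum is at most $H$. Next, $\ln j\le\sum_{i=2}^j2/i$. If $\Delta_j>z$
and $i\le j$, then $\Delta_j\ge\max\{z,\Delta_i\}$. So
\[
\max_{j:\Delta_j>z}t_j\le\sum_{i=2}^K\frac{4}{i\max\{z,\Delta_i\}^2}.
\]
Since $\int_0^\infty\max\{z,\Delta_i\}^{-2}\,dz=2/\Delta_i$, the right side
integrates to $8H$.
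\end{proof}

\subsection{Proofs for Theorem~\ref{thm:general}}

\begin{proof}
Fix $n\ge1$. Let $u=\epsilon n/16$ and $A=\{i:\Delta_i\le2g(u)\}$. Consider an
action $j$ with $\Delta_j>8g(u)$. Then $j\notin A$, and each $i\in A$ has
$\mu_i\ge\mu_j+3\Delta_j/4$. Put $x_1=n(\mu_j+\Delta_j/4)$ and
$x_2=n(\mu_j+\Delta_j/2)$.

By Hoeffding's inequality, the event $\{G_j>x_1\}$ and each event $\{G_i<x_2\}$
with $i\in A$ have probability at most $e^{-n\Delta_j^2/8}$. By Markov's
inequality, the probability that more than half of the actions in $A$ have
$G_i<x_2$ is at most $2e^{-n\Delta_j^2/8}$. No independence across actions is
needed here.

Suppose that $G_j\le x_1$ and that at least half of the actions in $A$ have
$G_i\ge x_2$. Then $M\ge x_2$, and Lemma~\ref{lem:slope} with $\gamma=\epsilon/4$
gives $\varphi(G_j)\le e^{-u\Delta_j}\varphi(x_2)\le2e^{-u\Delta_j}/|A|$. Hence
\[
p_j\le3e^{-n\Delta_j^2/8}+\frac{2e^{-u\Delta_j}}{N(2g(u))}.
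\]
For any $y\ge0$, the actions with $\Delta_j\le\max\{y,8g(u)\}$ contribute at
most $y+8g(u)$ to $r(n)$. Sum the last display over the other actions, use
\eqref{eq:markov}, and take the infimum over $y$:
\[
r(n)\le12\,g(\epsilon n/16)+3D(n/8).
\]
Now \eqref{eq:decomp} and Lemmas~\ref{lem:clock}, \ref{lem:gibbs}
and~\ref{lem:envelope} give $\R(T)\le1+768\,\Psi_\epsilon(T)+864\,H$. The
theorem follows because $H\ge1/2$.
\end{proof}

\subsection{Proofs for Theorem~\ref{thm:closed}}

\begin{proof}[Proof of the upper bound]
Suppose $0<\Delta_j\le\sigma^2$. Then actions $1$ and $j$ both have variance at
most $2\sigma^2$. FTL picks $j$ only if $G_j\ge G_1$. This requires
$G_j\ge n(\mu_j+\Delta_j/2)$ or $G_1\le n(\mu_1-\Delta_j/2)$, so Bernstein's
inequality gives $q_j\le2e^{-n\Delta_j^2/(18\sigma^2)}$.

Apply Lemma~\ref{lem:compare} with $\kappa=1/4$ and $\beta=\epsilon$, dropping
$q_j$ when $\Delta_j>\sigma^2$. With $u=\lambda n/150$, every $j\ge2$ satisfies
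\[
p_j\le4e^{-n\Delta_j^2/(18\sigma^2)}+\frac{5e^{-u\Delta_j}}{N(\Delta_j/2)}.
\]
Split the actions at the gap $\max\{y,4g(u)\}$, use \eqref{eq:markov}, and take
the infimum over $y$. This gives $r(n)\le14\,g(u)+4D(n/(18\sigma^2))$. By
\eqref{eq:decomp} and Lemmas~\ref{lem:clock}, \ref{lem:gibbs}
and~\ref{lem:envelope},
\[
\R(T)\le1+O\big(\Psi_\epsilon(T)+\sigma^2H\big)
=O\big(\sigma^2H+\ln(K)/\epsilon\big).\qedhere
\]
\end{proof}

For the lower bound, let $K'$ be the largest index $j$ with
$\mu_j(1-\mu_j)\ge\sigma^2/2$. By concavity, this inequality holds for all
$j\le K'$. Put $H':=\sum_{j=2}^{K'}1/(j\Delta_j)$.

\begin{lemma}\label{lem:ftllower}
On a Bernoulli instance with $T\ge\ln(K)/\Dmin^2$, we have
$\RF(T)=\Omega(\sigma^2H')$.
\end{lemma}
\begin{proof}
We may assume $K'\ge2$, since otherwise $H'=0$.

\medskip\noindent\textbf{Step 1: One scale.}
Let $2\le j\le K'$, $i\le j$, and $0\le n\le\sigma^2\ln(j)/(4\Delta_j^2)$. Let
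$Q$ be the instance in which $\mu_i$ is lowered to $\mu_j$. Uniform tie-breaking
amounts to adding independent uniform $[0,1)$ variables to the totals. So, by
Facts~\ref{f:mlr} and~\ref{f:sym} applied to actions $1,\dots,j$, FTL picks $i$
under $Q$ with probability at most $1/j$. Under $Q$, the likelihood ratio of the
true instance has second moment
\[
\left(1+\frac{(\mu_i-\mu_j)^2}{\mu_j(1-\mu_j)}\right)^n
\le e^{2n\Delta_j^2/\sigma^2}\le\sqrt j.
\]
The Cauchy--Schwarz inequality gives $q_i\le j^{-1/4}$. Thus FTL picks an index
at most $j^{1/8}$ with probability at most $j^{-1/8}\le0.92$, and
\begin{equation}\label{eq:scale}
f(n)\ge0.08\,\Delta_{\lfloor j^{1/8}\rfloor+1}.
\end{equation}

\noindent\textbf{Step 2: Combining the scales.}
Let $j_\ell=2^{8^\ell}$, where $\ell$ ranges over the nonnegative integers with
$j_\ell\le K'$. Put
\[
\delta_\ell=\Delta_{j_\ell},\qquad\delta_{-1}=\delta_0,\qquad
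t_\ell=c_0\sigma^2\,8^\ell/\delta_\ell^2,\qquad c_0=(\ln2)/4.
\]
Then $t_\ell\le T$. By \eqref{eq:scale},
$f(\lfloor t\rfloor)\ge0.08\,\delta_{\ell-1}$ for $0\le t\le t_\ell$.

Call $\ell$ \emph{active} at $t$ if $t_\ell/2<t\le t_\ell$. If $\ell<\ell'$ are
both active, then
$\delta_{\ell'}^2/\delta_\ell^2=8^{\ell'-\ell}t_\ell/t_{\ell'}>4$. So the values
$\delta_\ell$ at least double from one active index to the next. Let $\ell'$ be
the largest active index. Every other active $\ell$ has
$\delta_{\ell-1}\le\delta_\ell\le\delta_{\ell'-1}$, and hence
\[
\sum_{\ell\text{ active at }t}\delta_{\ell-1}\le3\,\delta_{\ell'-1}
\le\frac3{0.08}\,f(\lfloor t\rfloor).
\]
Integrating over $t\in[0,T)$ gives
$\RF(T)\ge\frac1{75}\sum_\ell\delta_{\ell-1}t_\ell$.

\medskip\noindent\textbf{Step 3: Recovering the harmonic sum.}
Let $a_\ell=8^\ell/\delta_\ell$, including for $\ell=-1$, and let
$\Sigma=\sum_{\ell\ge0}a_\ell$. Since $a_{-1}=a_0/8$, we have
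$\sum_{\ell\ge0}a_{\ell-1}\le9\Sigma/8$. By the Cauchy--Schwarz inequality,
\[
\sum_{\ell\ge0}\delta_{\ell-1}t_\ell
=\frac{c_0\sigma^2}8\sum_{\ell\ge0}\frac{a_\ell^2}{a_{\ell-1}}
\ge\frac{c_0\sigma^2}8\cdot\frac{\Sigma^2}{9\Sigma/8}=\frac{c_0\sigma^2\Sigma}9.
\]
The indices $j$ with $j_\ell\le j<j_\ell^8$ contribute at most
$\ln(j_\ell^8)/\delta_\ell=8\ln(2)\,a_\ell$ to $H'$. So $H'\le8\ln(2)\,\Sigma$,
and the lemma follows.
\end{proof}

\begin{proof}[Proof of the lower bound]
Since $T\ge\ln(K)/(\epsilon\Dmin)$, we have $S(\epsilon T)\le2-1/K\le K^{2/3}$.
So $\Psi_\epsilon(T)\ge\ln(K)/(3\epsilon)$. Theorem~\ref{thm:lower} and
Lemma~\ref{lem:ftllower} now give
$\Ropt(T)=\Omega(\sigma^2H'+\ln(K)/\epsilon)$. For $j>K'$ we have
$\Delta_j\ge\sigma^2-\mu_j(1-\mu_j)>\sigma^2/2$. Hence
$\sigma^2(H-H')\le2\ln K\le2\ln(K)/\epsilon$, and $H'$ may be replaced by $H$.
\end{proof}

\end{document}
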